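# Safe Beyond Every Horizon: Valid Control Barrier Functions from Finitely Many Random Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe plan of finite length does not show that a system can be kept safe afterwards. The known remedies need an invariant terminal set, a stabilizing cost or a grid over the state space, and learned barrier functions are in general only approximately valid. We show that counting safe plans removes this difficulty. For any system with a bounded safe region in which random controls spread the state, an explicit function of finitely many survival probabilities is an exactly valid discrete-time control barrier function (DCBF). For continuous systems, these barriers cover every robustly control-invariant set. For Lipschitz systems, one finite library of random control sequences suffices, with size linear in the state dimension at a given horizon and threshold. With high probability over this single draw, the resulting safety filter is feasible and safe for all time, under any cost function, at a fixed computational cost per step. We also bound the required horizon, give a Monte Carlo test that certifies validity at every state, and show that a small average training residual suffices for a valid learned DCBF.

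## I. Introduction

Model predictive control (MPC) enforces constraints over a finite horizon. It can therefore enter a state that is safe now and from which a later violation is unavoidable. A longer horizon need not help: even for a scalar linear system, the set of states that admit a safe $K$-step plan can fail to be control-invariant for every $K$ (Section V).

Yin, So, Yu, Fan and Tsiotras [1] study this problem for sampling-based MPC with black-box dynamics. They prove that the infinite-horizon value function of a policy is a DCBF, approximate it by a neural network, and constrain their rollouts with it. They identify two gaps. The learned function need not be a DCBF, and the control assembled from the samples need not satisfy the constraint. Truncating the value function at a finite horizon loses validity as well. This raises a basic question:

*Can finitely many rollouts of finite length guarantee safety for all time, when no invariant set is known?*

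We answer it affirmatively, using a quantity that sampling-based MPC normally discards. This is the normalizing constant $Z_n(x)$ of the control posterior, the probability that a random rollout from $x$ stays safe for $n$ steps. Ordinary feasibility asks, in essence, whether $Z_K(x)>0$. We ask whether $Z_K(x)$ exceeds a threshold that is exponentially small in $K$.

The reason this works is that, up to a small error, $n\mapsto Z_n(x)$ obeys a linear recurrence that does not depend on $x$ and can be run backwards. A state whose rollouts nearly all fail by time $2K$ must then already have few safe rollouts at time $K$.

**Contributions.**

- We construct an exactly valid DCBF from $Z_0,\dots,Z_{2K-1}$ (Theorem 1). No terminal set, safe backup policy, convexity or mixing is assumed. The construction covers every robustly control-invariant set (Corollary 1).
- We show that one fixed library of rollouts gives a valid DCBF and contains a safe control for every state of its safe set (Theorem 2).
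- We reduce worst-case verification to estimating one expectation (Theorem 3), and obtain valid learned DCBFs from average residuals (Corollary 2).
- We give explicit horizons (Theorems 4 and 5), including a regime in which the horizon and the library size are both polynomial (Corollary 3).

## II. Related Work

**Recursive feasibility.** Terminal constraints [2], predictive and backup barriers [3], [4], and sampling-based safety filters [5] start from a known invariant set. Lunardi et al. [6] weaken this to multi-step invariance, and note that such sets are currently no easier to compute. Guarantees without terminal constraints [7], [8] concern costs that steer the system to an equilibrium. Lei, Nešić and Pu [9] prove practical recurrence of finite-sample path integral control under such a cost, and observe that fresh sampling errors obstruct an infinite-time guarantee. Our barrier does not involve the task cost, and our samples are drawn once.

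**Value functions as barriers.** Policy value functions are barriers at infinite horizon [1], [10]. Implementations learn them or truncate them [11], [12], or freeze the time argument of a finite-horizon value function [13]. Invariance then needs further hypotheses. Scenario-based verification [14] allows an exceptional set of states of small measure.

**Finite determination.** Invariant sets can be computed in finitely many steps for stable linear systems [15], and approximated by finitely computed invariant sets for controllable linear systems [16]. Interval methods handle robustly invariant nonlinear systems [17] by partitioning the state space.

**Probability and volume as measures of safety.** The closest idea is that of Wang et al. [18], who use a long-term safety probability as a barrier for stochastic systems. Their guarantee applies to controllers that satisfy its descent condition. Our subject is whether such a control exists at every state under input limits. Heim et al. [19] and Massiani et al. [20] measure safety by the volume or entropy of viable actions, which are defined through the infinite-horizon viability kernel. Colonius [21] relates quasi-stationary measures to controlled invariance. To our knowledge, finite-horizon survival probabilities have not previously been shown to yield an exactly valid DCBF.

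**Borrowed techniques.** Compactness of killed transition operators is a standard tool for quasi-stationary distributions [22], and the link between rank conditions and densities is classical [23, Ch. 7]. Combining time shifts of a multi-step certificate comes from finite-step Lyapunov theory [24]. Freezing the random numbers follows PEGASUS [25]. Passing from average to uniform error through a density bound follows [26].

**Table I.** Routes to safety beyond the horizon.

| Method | No known invariant set | No state grid | Any task cost | Exact invariance |
|---|---|---|---|---|
| Terminal or backup sets [2]–[6] | ✗ | ✓ | ✓ | ✓ |
| Stabilizing costs [7], [8] | ✓ | ✓ | ✗ | ✓ |
| Interval methods [17] | ✓ | ✗ | ✓ | ✓ |
| Learned or truncated values [1], [10]–[13] | ✓ | ✓ | ✓ | ✗ |
| **This work** (under Assumption 1) | ✓ | ✓ | ✓ | ✓ |

## III. Problem Formulation

Consider the dynamics
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^d,\quad u_k\in\mathcal U,$$
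where $\mathcal U\subset\mathbb R^{n_u}$ is compact. The avoid set is $\mathcal A=\{h>0\}$. All sets and functions are Borel, and $\|\cdot\|_\infty$ is the supremum over all of $\mathbb R^d$.

### A. Discrete-time Control Barrier Functions

With the sign convention of [1], we call $b$ a *valid DCBF* if $b>0$ on $\mathcal A$ and, for every $x$ and every $a\in(0,1)$,
$$b(x)\le0\ \Longrightarrow\ \exists u\in\mathcal U:\ b(f(x,u))\le(1-a)\,b(x).\tag{1}$$
Its *safe set* $\{b\le0\}$ is then control-invariant and disjoint from $\mathcal A$.

### B. Survival Probabilities of Random Rollouts

Fix a probability measure $\rho$ on $\mathcal U$. Fix also a weight $g:\mathbb R^d\to[0,1]$ that vanishes on $\mathcal A$ and for which $S=\{g>0\}$ is bounded. Typical choices are $g=\mathbb 1_{h\le0}$ and its continuous version $g=\min\{1,[-h]_+/\eta\}$.

For independent controls $u_k\sim\rho$ and $x_0=x$, define
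$$Z_n(x)=\mathbb E\prod_{k=0}^{n-1}g(x_k),\qquad Q\varphi(x)=g(x)\int\varphi(f(x,u))\,\rho(du).$$
The operator $Q$ is positive and does not increase $\|\cdot\|_\infty$. We have $Z_n=Q^n1$ and
$$1=Z_0\ge Z_1\ge Z_2\ge\cdots\ge0.$$

**Remark 1 (Using a policy or a learned barrier).** To roll out a noisy policy $\pi(x,\xi)$, regard $\xi$ as the control and $f(x,\pi(x,\xi))$ as the dynamics. A valid DCBF for that system is valid for the original one. One may also replace $h$ by its maximum with any learned barrier, valid or not.

### C. Spreading

For an integer $m\ge1$ and a probability measure $\nu$ on $\mathbb R^d$, let
$$\omega(e)=\sup\Big\{\|Q^m\varphi\|_\infty:\ 0\le\varphi\le1,\ \int\varphi\,d\nu\le e\Big\}.$$

**Assumption 1.** There are $m$ and $\nu$ such that $\omega(e)\to0$ as $e\to0$.

In words, $m$ random controls are unlikely to put the state in a prescribed set of small measure. The assumption does not require that any part of $S$ be reachable from any other part. For smooth systems it follows from an accessibility condition, whatever the obstacles are.

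**Proposition 1.** *Let $f$ be $C^1$ on $\mathbb R^d\times\mathbb R^{n_u}$ and let $\rho$ have a density. Suppose that for every $x_0\in\overline S$ the map $(u_0,\dots,u_{m-1})\mapsto x_m$ has Jacobian of rank $d$ almost everywhere. Then Assumption 1 holds. If $f$ is real-analytic, rank $d$ at one control sequence for each $x_0$ suffices.*

The proof is in Appendix A.

## IV. Survival Barrier Functions

### A. A Valid DCBF at a Finite Horizon

For an integer $K\ge2$ and a threshold $\tau\in(0,1)$, define the *survival barrier*
$$B(x)=\min_{0\le j<K}\{\,j+1-\psi_j(x)\,\},\qquad \psi_j=\frac{Z_{K+j}-\tau Z_j}{\tau^2}.\tag{2}$$
The inequality $\psi_j(x)>0$ says that a rollout which survives $j$ steps has conditional probability above $\tau$ of surviving $K$ more.

We call $(K,\tau)$ *admissible* if
$$Z_K\le\kappa Z_{2K}+\frac\tau2\quad\text{on }\mathbb R^d,\qquad\text{where }\kappa=\frac1{2(K+3)\tau}.\tag{3}$$

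**Lemma 1.** *Let $(K,\tau)$ be admissible. Then*
$$B(x)\le1\ \Longrightarrow\ \int B(f(x,u))\,\rho(du)\le\max\{B(x)-1,\,-2\}.\tag{4}$$
*Moreover, if $\|\hat B-B\|_\infty\le\frac14$, then $\max\{\hat B,-1\}$ is a valid DCBF. Its safe set lies in $S$ and contains $\{Z_K\ge3\tau\}$.*

*Proof.* For $1\le j\le K$ we have $\psi_j=Q\psi_{j-1}$ and $B\le j-\psi_{j-1}$. Since $0\le g\le1$, it follows that
$$\psi_j(x)>0\ \Longrightarrow\ \int B(f(x,u))\,\rho(du)\le j-\psi_j(x).\tag{5}$$
Suppose $B(x)\le1$, and let $j$ attain the minimum in (2). Then $\psi_j(x)\ge j$.

If $j\ge1$, the right side of (5) equals $B(x)-1$. If $j=0$, then $Z_K(x)\ge\tau$, and (3) gives $Z_{2K}(x)\ge(K+3)\tau Z_K(x)$. Hence $\psi_K(x)\ge K+2$, and (5) with index $K$ gives the bound $-2$. This proves (4).

Outside $S$ we have $\psi_0=-1/\tau$ and $\psi_j=0$ for $j\ge1$, so $B\ge2$ and $\hat B>0$. Where $Z_K\ge3\tau$ we have $\psi_0\ge2$, so $B\le-1$ and $\hat B<0$.

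Finally, if $\hat B(x)\le0$, then (4) provides a control $u$ with
$$\hat B(f(x,u))\le\max\{\hat B(x)-\tfrac12,\,-\tfrac74\}.$$
This control does not increase $\max\{\hat B,-1\}$. As that function is nonpositive at $x$, (1) follows. ∎

Inequality (3) bounds survival at a later time from below in terms of survival at an earlier time. The next lemma, proved in Appendix B, shows that such a reverse inequality always holds.

**Lemma 2.** *Under Assumption 1, for every $\lambda\in(0,1]$ there are constants $A,r\ge0$ and $\alpha\in(0,\lambda)$ such that*
$$Z_n(x)\le A\,k^r\lambda^{-k}Z_{n+k}(x)+A\alpha^n\qquad\text{for all }x\text{ and all }n,k\ge1.\tag{6}$$

We can now prove the main result.

**Theorem 1.** *Under Assumption 1, for every $\lambda\in(0,1]$ there is a $K_0$ such that, for all $K\ge K_0$, the pair $(K,\tau)$ with*
$$\tau=\lambda^Ke^{-\sqrt K}\tag{7}$$
*is admissible. Consequently $\max\{B,-1\}$ is a valid DCBF, and its safe set contains every $x$ with $Z_K(x)\ge\lambda^K$.*

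*Proof.* Take $n=k=K$ in (6). For large $K$ we have $2AK^r(K+3)\le e^{\sqrt K}$, that is, $AK^r\lambda^{-K}\le\kappa$. Since $\alpha<\lambda$, we also have $A\alpha^K\le\tau/2$ for large $K$. This gives (3). Lemma 1 applies, and $\lambda^K\ge3\tau$ because $K\ge2$. ∎

The parameter $\lambda$ controls conservatism. Call a compact set $\mathcal G\subset S$ *robustly control-invariant* if there is a $\sigma>0$ such that every $x\in\mathcal G$ has a control $u$ with $f(x,u)+w\in\mathcal G$ for all $|w|\le\sigma$.

**Corollary 1 (Completeness).** *Suppose that Assumption 1 holds, $f$ and $g$ are continuous, and $\rho$ has full support in $\mathcal U$.*

1. *The safe sets in Theorem 1 are robustly control-invariant.*
2. *Every robustly control-invariant set lies in the safe set of Theorem 1 for all sufficiently small $\lambda$ and all $K\ge K_0(\lambda)$.*
3. *A state $x$ belongs to a robustly control-invariant set if and only if $\limsup_n Z_n(x)^{1/n}>0$.*

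The proof is in Appendix B.

### B. Safety for All Time from a Fixed Library

Draw $N$ independent control sequences $\mathbf u^1,\dots,\mathbf u^N\sim\rho^{\otimes2K}$ once. Let $\hat Z_n(x)$ be the average of $\prod_{k<n}g(x_k)$ over the rollouts of these sequences from $x$. Define $\hat B$ by (2) with $\hat Z_n$ in place of $Z_n$.

**Theorem 2.** *Let $(K,\tau)$ be admissible. Suppose that $g$ and every $f(\cdot,u)$ are $L$-Lipschitz with $L\ge2$, and that $S$ lies in a ball of radius $R$. Put $\Lambda=2L^{2K}/\tau^2$, fix $\delta\in(0,1)$, and let*
$$N\ge\frac{32}{\tau^4}\Big(d\log(1+32R\Lambda L)+\log\frac{2(K+1)}\delta\Big).\tag{8}$$
*With probability at least $1-\delta$ over the library, all of the following hold.*

1. *The function $\max\{\hat B,-1\}$ is a valid DCBF whose safe set contains $\{Z_K\ge3\tau\}$.*
2. *At every $x$ with $\hat B(x)\le0$, at least one $u\in\{u_0^1,\dots,u_0^N\}$ satisfies*
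$$\hat B(f(x,u))\le-\tfrac14.\tag{9}$$
3. *Let $\hat B(x_0)\le0$ and $x_{t+1}=f(x_t,u_t)+w_t$, where each $u_t$ is any control satisfying (9) and $|w_t|\le1/(4\Lambda)$. Then (9) is feasible and $x_t\notin\mathcal A$ at every time $t\ge0$.*

The proof is in Appendix C. The probability $\delta$ is paid once, and neither $K$ nor $N$ depends on how long the system runs. The controls and disturbances in part 3 may be chosen by an adversary who knows the library.

### C. Certifying and Learning the Barrier from Averages

Theorem 1 does not say when $K$ is large enough. Because (3) is linear in the functions $Z_n$, this can be decided from one expectation. For $K>m$, let
$$e(K,\tau)=\int\Big[Z_{K-m}-\kappa Z_{2K-m}-\frac\tau4\Big]_+d\nu .$$

**Theorem 3.** *If $\omega(e(K,\tau))\le\tau/4$, then $(K,\tau)$ is admissible. Conversely, under Assumption 1 and with $\tau$ as in (7), we have $e(K,\tau)=0$ for all large $K$.*

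*Proof.* The integrand $\varphi$ takes values in $[0,1]$, and $Z_{K-m}\le\kappa Z_{2K-m}+\tau/4+\varphi$ everywhere. Applying $Q^m$ gives (3). For the converse, take $n=K-m$ and $k=K$ in (6). For large $K$ we have $AK^r\lambda^{-K}\le\kappa$ and $A\alpha^{K-m}\le\tau/4$, so $\varphi=0$. ∎

Suppose we can sample from $\nu$ and know an upper bound on $\omega$ that tends to zero. Theorem 3 then gives a terminating procedure. For $K=m+1,m+2,\dots$, with $\tau$ as in (7):

1. Choose $\epsilon_K>0$ with $\omega(\epsilon_K)\le\tau/4$.
2. Estimate $e(K,\tau)$ to within $\epsilon_K/2$, with failure probability at most $\delta2^{-K}$.
3. Stop if the estimate is at most $\epsilon_K/2$.

Step 2 is possible by Markov's inequality, since the plug-in estimate from $n$ states with $n$ rollouts each has mean absolute error at most $(2+\kappa)/\sqrt n$. The procedure stops almost surely, and its output is admissible with probability at least $1-\delta$.

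The same mechanism lets a network replace all but the first $m$ steps of each rollout. Let $W_0=1$, and let $W_1,\dots,W_{2K}$ be arbitrary $[0,1]$-valued functions. Their mean policy-evaluation residuals are $e_n=\int|W_n-QW_{n-1}|\,d\nu$. Put $\tilde Z_n=Z_n$ for $n<m$ and $\tilde Z_n=Q^mW_{n-m}$ for $n\ge m$. Define $\tilde B$ by (2) from these functions.

**Corollary 2.** *If $(K,\tau)$ is admissible and $\sum_{n=1}^{2K}\omega(e_n)\le\tau^2/8$, then $\max\{\tilde B,-1\}$ is a valid DCBF.*

*Proof.* Telescoping gives
$$Q^m(W_n-Z_n)=\sum_{i=1}^nQ^{n-i}Q^m(W_i-QW_{i-1}).$$
The $i$-th term has norm at most $\omega(e_i)$. Hence $\|\tilde Z_n-Z_n\|_\infty\le\tau^2/8$ and $\|\tilde B-B\|_\infty\le\frac14$. Apply Lemma 1. ∎

**Remark 2 (Network verification).** The functions $W_n$ may be badly wrong at individual states. The $m$ simulated steps average these errors out, so the worst-case network verification discussed in [1, Remark 5] is not needed.

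### D. Explicit Horizons

We give two bounds, both proved in Appendix D. The first does not use Assumption 1 and does not involve the dimension. It applies when rollouts cannot linger outside some good set $\mathcal G$, which the algorithm need not know.

Write $T\varphi=\mathbb 1_{\mathcal G^c}\,Q\varphi$. Thus $T^n1$ is the probability of surviving $n$ steps without visiting $\mathcal G$.

**Theorem 4.** *Let $0<\alpha<p\le1$. Suppose that for all $n\ge0$ we have $Z_n\ge p^n$ on $\mathcal G$ and $T^n1\le A\alpha^n$ everywhere. If*
$$2A\alpha^K\le\tau\le\frac{(p-\alpha)\,p^K}{2A(K+3)},\tag{10}$$
*then $(K,\tau)$ is admissible and $\mathcal G\subset\{Z_K\ge3\tau\}$.*

The following case describes rollouts of a reasonably good noisy policy. The policy itself may fail eventually with probability one.

**Corollary 3.** *Suppose that, for an integer $t\ge1$, we have $Z_n\ge2^{-n/(2t)}$ on $\mathcal G$ for all $n$, and $T^t1\le\frac12$ everywhere. Then there is an admissible pair with $\mathcal G\subset\{Z_K\ge3\tau\}$ and*
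$$K=O(t\log 2t),\qquad 1/\tau=O(t^2K^2).$$
*The library size (8) is then polynomial in $t$ and linear in $d$.*

The second bound assumes only a bounded $m$-step density, and is uniform over all obstacles.

**Theorem 5.** *Suppose $Q^m\mathbb 1_E\le D\,\nu(E)$ for all sets $E$, where $D\ge1$. Fix $p\in(0,1]$ and $\delta\in(0,1)$, and put $J=D/p^{2m}$. For all $s\in[p^m/2,\,p^m]$ outside a set of relative Lebesgue measure at most $\delta$, and all integers*
$$k\ge C\,\frac{J^2}{\delta}\log\frac{2mJ}\delta,$$
*the pair $(K,\tau)=(mk,s^k)$ is admissible and $3\tau\le p^K$. Here $C$ is an absolute constant.*

### E. Summary of the Controller

Offline, choose an admissible pair using Theorem 3, 4 or 5, and draw the library. Online, run any planner with any cost function and test its proposed control against (9). If it passes, apply it. Otherwise, apply a library control that passes.

The planner may be the weighted-mean update of [1], where checking the mean and falling back on a sample is already suggested. Theorem 2 supplies what that fallback lacks: a passing sample exists at every state the closed loop can reach. Each step costs at most $O(N^2K)$ simulator calls beyond those of the planner.

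## V. Examples

**Counting safe plans succeeds where finding one fails.** Let $f(x,u)=2x+u$ with $\rho$ uniform on $[-1,1]$, and let $g=\mathbb 1_{[-2,2]}$. The largest control-invariant set is $[-1,1]$. A plan with $x_0,\dots,x_{K-1}$ safe exists exactly when $|x_0|\le1+2^{1-K}$, so the feasible set is not invariant for any $K$.

From $x_0=1$, the safe control sequences form a simplex, and
$$Z_K(1)=\frac{2^{-K(K-1)/2}}{(K-1)!}.$$
The function $Z_K$ is even and, by Prékopa's theorem, log-concave. For $Z_K(1)<\tau\le Z_K(0)$, the set $\{Z_K\ge\tau\}$ is therefore a symmetric subinterval of $(-1,1)$. The control $u=-x$ keeps it invariant.

**Underactuated vehicles satisfy the rank condition.** Consider the unit-speed Dubins car with time step $\Delta$, position $z\in\mathbb C$ and heading $\theta$:
$$z^+=z+\Delta e^{i\theta},\qquad\theta^+=\theta+\Delta u.$$
The three-step Jacobian determinant is $\pm\Delta^5\sin(\Delta u_1)$, which is nonzero almost everywhere. Thus $m=3$ works, although the linearization along a straight path is uncontrollable. Treating $\theta$ as an angle does not affect the proofs.

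**Assumption 1 cannot simply be dropped.** Let $f(x,u)=2x$ and $g=\mathbb 1_{[-1,1]}$. Only the origin can stay safe forever, but $Z_1=\dots=Z_n=1$ on a neighborhood of it. No function of finitely many survival probabilities is a valid DCBF with a nonempty safe set.

**The horizon must grow with $D$.** Let $\rho$ be uniform on $[0,1]$ and let $g=\mathbb 1_{[0,n+1)}$. Put $f(x,u)=u$ for $x<1$, and $f(x,u)=\lfloor x\rfloor+1+u$ otherwise. Theorem 5 applies with $m=p=1$ and $D=n+2$. States in $[0,1)$ can stay safe forever and states in $[1,2)$ cannot, yet both have $Z_1=\dots=Z_n=1$. So barriers built from survival probabilities need a horizon at least linear in $D$ in the worst case.

## VI. Limitations

The dynamics and constraints must be time-invariant, and $S$ must be bounded. The tolerated disturbance $1/(4\Lambda)$ is positive but exponentially small in $K$, so we do not treat disturbances of a prescribed size.

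Outside the regime of Corollary 3, the bound on $N$ can be exponential in $K$, and $D$ typically grows exponentially with $d$. We therefore claim no worst-case advantage in running time over grids. The gap between the linear lower bound and the nearly quadratic upper bound in $D$ remains open.

The test in Theorem 3 needs a known bound on $\omega$, and Corollary 2 is stated with exact $m$-step expectations. The constants are not optimized, and we report no experiments.

## VII. Conclusion

For systems in which random controls spread the state, safety for all time can be certified from rollouts of finite length. The survival probabilities of these rollouts define an exactly valid DCBF, and for continuous systems these DCBFs cover every robustly control-invariant set. For Lipschitz systems, one fixed library turns the barrier into a filter that remains feasible forever. A natural next step is to combine it with the resampling-based rollouts of [1] in order to reduce the library size.

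## Appendix A. Proof of Proposition 1

Write $F(x,\mathbf u)$ for the $m$-step endpoint. Let $\nu$ be normalized Lebesgue measure on a ball containing $F(\overline S\times\mathcal U^m)$. Fix $x\in\overline S$ and $\epsilon>0$.

At a sequence $\bar{\mathbf u}$ where the rank is $d$, split the coordinates as $\mathbf u=(\mathbf u',\mathbf u'')$ so that $\partial F/\partial\mathbf u'$ is invertible. By the inverse function theorem, the map $(y,\mathbf u)\mapsto(y,F(y,\mathbf u),\mathbf u'')$ is injective on a bounded neighborhood $V\times O$ of $(x,\bar{\mathbf u})$, with Jacobian determinant bounded away from zero. A change of variables gives a constant $c$ such that
$$\operatorname{Leb}\{\mathbf u\in O:F(y,\mathbf u)\in E\}\le c\operatorname{Leb}(E)\qquad\text{for all }y\in V\text{ and all }E.$$

Finitely many such sets $O$ cover all but $\epsilon$ of the mass of $\rho^{\otimes m}$, and this measure is absolutely continuous. Hence, on a neighborhood of $x$, we have $Q^m\mathbb 1_E\le2\epsilon$ whenever $\nu(E)$ is small enough. Compactness of $\overline S$ makes this uniform in $x$, and $Q^m\mathbb 1_E=0$ outside $S$.

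If $0\le\varphi\le1$ and $\int\varphi\,d\nu\le e$, then $\varphi\le\sqrt e+\mathbb 1_E$, where $E=\{\varphi>\sqrt e\}$ has $\nu(E)\le\sqrt e$. Thus $\omega(e)\to0$.

In the analytic case, a minor that is nonzero at one control sequence is nonzero almost everywhere. ∎

## Appendix B. Proofs for the Finite-Horizon Construction

### B1. Running a Recurrence Backwards

**Lemma 3.** *Let $M$ be a power of $Q$, and write $1=\varphi^++\varphi^-$ with bounded complex-valued functions. Put $\varepsilon_l=\|M^l\varphi^-\|_\infty$. Suppose that*
$$M^n\varphi^+=\sum_{i\ge0}c_iM^{n+k+i}\varphi^+$$
*everywhere, where the sum is finite. Then, with $c=\sum_i|c_i|$,*
$$M^n1\le c\,M^{n+k}1+\varepsilon_n+c\,\varepsilon_{n+k}.$$

*Proof.* Both $M^l1\ge0$ and $\varepsilon_l$ are nonincreasing in $l$. Therefore
$$|M^{n+k+i}\varphi^+|\le M^{n+k}1+\varepsilon_{n+k}\qquad\text{for every }i\ge0.$$
Insert this and the hypothesis into $M^n1\le|M^n\varphi^+|+\varepsilon_n$. ∎

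### B2. Proof of Lemma 2

Work in the Banach space of bounded complex Borel functions with norm $\|\cdot\|_\infty$.

*Step 1: $Q^{2m}$ is compact.* Since $\omega(0)=0$, each measure $E\mapsto Q^m\mathbb 1_E(x)$ has a density in $L^1(\nu)$. A sequence with $\|\varphi_i\|_\infty\le1$ has a subsequence that converges weak-$*$ in $L^\infty(\nu)$. Along it, $Q^m\varphi_i$ converges at every point to some $\Phi$. By dominated convergence, $\eta_i=\int|Q^m\varphi_i-\Phi|\,d\nu\to0$. Hence
$$\|Q^{2m}\varphi_i-Q^m\Phi\|_\infty\le2\,\omega(\eta_i/2)\to0.$$

*Step 2: splitting the spectrum.* If a power of a bounded operator is compact, then its spectrum can accumulate only at $0$, and each nonzero spectral point has a Riesz projection of finite rank [27, §VII.4]. Let $\Pi$ be the Riesz projection of $Q$ for the spectrum in $\{|z|\ge\lambda\}$. It has finite rank, and the remaining spectrum lies in $\{|z|<\alpha\}$ for some $\alpha\in(0,\lambda)$.

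Put $\varphi^+=\Pi1$ and $\varphi^-=1-\Pi1$. The spectral radius formula gives $\varepsilon_l\le C_1\alpha^l$. If $\Pi=0$, this already proves (6).

*Step 3: the recurrence.* Let $Q_+$ be the restriction of $Q$ to the range of $\Pi$. It is invertible, and its Jordan form gives $\|Q_+^{-k}\|\le C_2k^r\lambda^{-k}$ for some $r$.

Let $q$ be the degree of its minimal polynomial. The powers $I,Q_+,\dots,Q_+^{q-1}$ form a basis of an algebra that contains $Q_+^{-1}$. All norms on this algebra are equivalent, so
$$Q_+^{-k}=\sum_{i<q}c_iQ_+^i\qquad\text{with}\qquad\sum_i|c_i|\le C_3k^r\lambda^{-k}.$$
Applying this identity to $Q^{n+k}\varphi^+$ gives the hypothesis of Lemma 3 with $M=Q$. Therefore
$$Z_n\le C_3k^r\lambda^{-k}Z_{n+k}+C_1\alpha^n\big(1+C_3k^r(\alpha/\lambda)^k\big).$$
The last bracket is bounded in $k$, which proves (6). ∎

### B3. Proof of Corollary 1

By dominated convergence each $Z_n$ is continuous. So $B$ is continuous and constant outside the bounded set $S$, and hence uniformly continuous. The set $\{B\le0\}$ is a compact subset of $S$. By (4), each of its points has a successor with $B\le-1$. Uniform continuity provides $\sigma$, which proves part 1.

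Let $\mathcal G$ be robustly control-invariant. The function
$$x\mapsto g(x)\,\rho\{u:f(x,u)\in\operatorname{int}\mathcal G\}$$
is lower semicontinuous by Fatou's lemma. It is positive on $\mathcal G$, because the set of controls in question is nonempty and relatively open. Let $p>0$ be its minimum on $\mathcal G$. Induction gives $Z_n\ge p^n$ on $\mathcal G$. This proves part 2 for every $\lambda\le p$, and the forward direction of part 3.

Conversely, if $\limsup_nZ_n(x)^{1/n}>\lambda>0$, then $Z_K(x)\ge\lambda^K$ for some $K\ge K_0(\lambda)$. Theorem 1 and part 1 complete the proof. ∎

## Appendix C. Proof of Theorem 2

For a fixed control sequence, let $G_n(x)=\prod_{k<n}g(x_k)$. For $n\le2K-1$, its Lipschitz constant is at most $\sum_{k=1}^{2K-1}L^k\le L^{2K}$. Hence $\tau^{-2}(G_{K+j}-\tau G_j)$ is $\Lambda$-Lipschitz for each $j<K$, and so are $B$ and $\hat B$.

Consider the following $K+1$ random functions of $x$:
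$$\tau^{-2}(G_{K+j}-\tau G_j)\quad(0\le j<K),\qquad B(f(\cdot,u_0)).$$
Each is $\Lambda L$-Lipschitz. Since $0\le G_{K+j}\le G_j\le1$, the first $K$ take values in $[-\tau^{-1},\,\tau^{-2}-\tau^{-1}]$. It follows that $B$ also takes values in an interval of length $\tau^{-2}$.

Choose a net of the ball containing $S$, with mesh $1/(16\Lambda L)$ and at most $(1+32R\Lambda L)^d$ points. By Hoeffding's inequality, the library average of one function at one net point deviates from its mean by more than $\frac18$ with probability at most $2e^{-N\tau^4/32}$. By (8) and a union bound, with probability at least $1-\delta$ no such deviation occurs. On this event, all $K+1$ averages are within $\frac14$ of their means throughout $S$.

Outside $S$ we have $\hat B=B$. Thus $\|\hat B-B\|_\infty\le\frac14$, and Lemma 1 gives part 1.

If $\hat B(x)\le0$, then $x\in S$ and $B(x)\le\frac14$. By (4),
$$\frac1N\sum_{i=1}^NB(f(x,u_0^i))\le-\frac34+\frac14=-\frac12.$$
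Some $i$ therefore has $B(f(x,u^i_0))\le-\frac12$, and this control satisfies (9). This is part 2.

Finally, (9) and $|w_t|\le1/(4\Lambda)$ imply $\hat B(x_{t+1})\le0$. Part 3 follows by induction. ∎

## Appendix D. Proofs of the Horizon Bounds

### D1. Proof of Theorem 4

Since $Q-T=\mathbb 1_{\mathcal G}Q$, telescoping gives
$$Z_K=T^K1+\sum_{i=0}^{K-1}Q^i(Q-T)T^{K-1-i}1\le A\alpha^K+A\sum_{i=0}^{K-1}\alpha^{K-1-i}Q^i\mathbb 1_{\mathcal G}.$$
On the other hand, $Z_{2K}=Q^iZ_{2K-i}\ge p^{2K-i}Q^i\mathbb 1_{\mathcal G}$. Substituting and summing the geometric series yields
$$Z_K\le A\alpha^K+\frac{A}{(p-\alpha)p^K}\,Z_{2K}.$$
The two inequalities in (10) turn this into (3). Taking $n=0$ in the hypothesis shows that $A\ge1$, so (10) also gives $3\tau\le p^K$. ∎

### D2. Proof of Corollary 3

We have $T^n1\le2^{-\lfloor n/t\rfloor}$. So Theorem 4 applies with $A=2$, $\alpha=2^{-1/t}$ and $p=2^{-1/(2t)}$. Here $p-\alpha=p(1-p)\ge1/(5t)$.

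Let $K$ be the least positive integer with $p^{-K}\ge80t(K+3)$, and put $\tau=p^K/(20t(K+3))$. Then (10) holds and $K=O(t\log2t)$. Minimality of $K$ gives $p^{-K}=O(tK)$, so $1/\tau=O(t^2K^2)$. ∎

### D3. Proof of Theorem 5

We use two classical facts [27, §XI.6]. Let $H$ be a Hilbert–Schmidt operator with nonzero eigenvalues $w_i$, counted with algebraic multiplicity. Then $\sum_i|w_i|^2\le\|H\|_{\rm HS}^2$. If $I-H$ is invertible, Carleman's inequality states that
$$\Big|\prod_i(1-w_i)e^{w_i}\Big|\;\big\|(I-H)^{-1}\big\|\le\exp\!\Big(\tfrac12\big(1+\|H\|_{\rm HS}^2\big)\Big).$$

*Step 1: choosing $s$.* The operator $M=Q^m$ has a kernel with respect to $\nu$ that is bounded by $D$ and whose rows integrate to at most $1$. On $L^2(\nu)$, this gives $\|M\|_{\rm HS}^2\le D$ and $\|M\varphi\|_\infty\le\sqrt D\,\|\varphi\|_2$. Eigenfunctions for nonzero eigenvalues are therefore bounded, so all eigenvalues have modulus at most $1$.

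Put $s_0=p^m$ and $\gamma=\delta s_0/(200J)$. At most $16J$ eigenvalues have modulus at least $s_0/4$. Discard those $s\in[s_0/2,s_0]$ that lie within $2\gamma$ of $s_0$ or of the modulus of an eigenvalue. The discarded length is at most $66J\gamma\le\delta s_0/2$. Fix any remaining $s$.

*Step 2: the resolvent.* Let $|z|=s\pm\gamma$ and $H=M/z$. Then $s_0/4\le|z|\le1$ and $\|H\|^2_{\rm HS}\le16J$.

A factor with $|w_i|\le\frac12$ satisfies $|(1-w_i)e^{w_i}|\ge e^{-|w_i|^2}$. There are at most $64J$ other factors, and each has modulus at least $\gamma e^{-2|w_i|^2}$. The product is thus at least $\gamma^{64J}e^{-32J}$ in modulus. Carleman's inequality gives
$$\|(z-M)^{-1}\|\le\gamma^{-O(J)}.$$
Here and below, the implied constants are absolute.

*Step 3: the small eigenvalues.* Let $\Pi$ be the Riesz projection for the eigenvalues of modulus above $s$. Its range lies in the range of $M$, so $\varphi^+=\Pi1$ has a bounded representative. Put $\varphi^-=1-\varphi^+$. Integrating $z^{l-1}(z-M)^{-1}$ over $|z|=s-\gamma$ gives, for $l\ge1$,
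$$\varepsilon_l\le\sqrt D\,\|M^{l-1}\varphi^-\|_2\le\gamma^{-O(J)}(s-\gamma)^l.$$

*Step 4: the large eigenvalues.* If $\Pi=0$, take all $c_i=0$. Otherwise let $M_+$ be the restriction of $M$ to the range of $\Pi$, and let $\chi(z)=\sum_l\chi_lz^l$ be its characteristic polynomial. Its degree $q$ is at most $16J$, and $\sum_l|\chi_l|\le2^q$. By the Cayley–Hamilton theorem,
$$(z-M_+)^{-1}=\frac1{\chi(z)}\sum_{i<q}\Big(\sum_{l>i}\chi_lz^{l-1-i}\Big)M_+^i.$$
On $|z|=s+\gamma$ we have $|\chi(z)|\ge\gamma^q$, and each inner sum has modulus at most $2^q$. The spectrum of $M_+$ lies outside this circle. For $k\ge1$, it follows that
$$M_+^{-k}=-\frac1{2\pi \mathrm i}\oint_{|z|=s+\gamma}z^{-k}(z-M_+)^{-1}dz=\sum_{i<q}c_iM_+^i,\qquad\sum_i|c_i|\le\gamma^{-O(J)}(s+\gamma)^{-k}.$$
Hence $\varphi^+=\sum_ic_iM^{k+i}\varphi^+$ holds $\nu$-almost everywhere. After applying $M^k$, it holds everywhere.

*Step 5: conclusion.* Lemma 3 with $n=k$ gives, for $K=mk$ and some $1\le A\le\gamma^{-O(J)}$,
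$$Z_K\le A(s+\gamma)^{-k}Z_{2K}+A(s-\gamma)^k.$$
With $\tau=s^k$, both (3) and $3\tau\le p^K$ follow once
$$(1+\gamma/s)^k\ge2A(K+3).$$
We have $\gamma/s\ge\delta/(200J)$. Since $1/s_0\le\sqrt J$, we also have $\log A=O(J\log(2J/\delta))$. The displayed condition therefore holds for all $k\ge C(J^2/\delta)\log(2mJ/\delta)$. ∎
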